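# SHARP CONVERGENCE REGIONS FOR A MULTIPLIERS METHOD THAT UPDATES THE BOUND MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the local convergence theorem of Avelino and Vicente for the augmented Lagrangian method that updates the bound multipliers explicitly and estimates the equality multipliers by least squares. Our error bounds need neither strict complementarity nor linear independence of the active constraints. They assume a full-rank equality Jacobian, exact minimization over a ball around the solution, and second-order sufficiency at a projection of the current estimate onto the multiplier set. The admissible error in the estimate grows from a constant to the order $\mu^{-1/2}$, where $\mu$ is the penalty parameter. This exponent is optimal at every nondegenerate solution where the equality constraints are curved along the active face.

If the multiplier set is bounded and all its elements satisfy second-order sufficiency, the iteration over the ball converges from errors of order $\mu^{-1}$, as the traditional method does. We also answer the question of global convergence raised by Avelino and Vicente, for bounded iterates and under an extended Mangasarian–Fromovitz condition.

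**Key words.** Nonlinear Programming, Multipliers Methods, Augmented Lagrangian, Degeneracy.

**AMS subject classifications.** 49M37, 90C30, 90C31

## 1. Introduction

This paper concerns the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ x\ge 0, \tag{1.1}$$

where $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ are smooth on an open set $\Omega\subset\mathbb R^n$ and $m<n$. Let $\ell(x,\lambda)=f(x)+h(x)^\top\lambda$. The traditional multipliers method [2, 4] minimizes $\ell(x,\lambda)+\|h(x)\|^2/(2\mu)$ over $x\ge0$ and then replaces $\lambda$ by $\lambda+h(x)/\mu$.

Avelino and Vicente [1], extending [16], iterate instead on the multipliers $w$ of the bounds. In the manner of Fletcher [9], they eliminate $\lambda$ through the least-squares estimate

$$\lambda(x,w)=\nabla h(x)^\dagger\,(w-\nabla f(x)),\qquad \nabla h^\dagger=(\nabla h^\top\nabla h)^{-1}\nabla h^\top .$$

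An outer iteration solves

$$\min\ P(x;w,\mu)=f(x)+h(x)^\top\lambda(x,w)+\frac1{2\mu}\|h(x)\|^2\quad\text{s.t.}\quad x\ge0, \tag{1.2}$$

and takes the gradient of $P$ at the solution as the new $w$.

Their main result [1, theorem 3.2] assumes nondegeneracy, strict complementarity and second-order sufficiency at a solution $x^*$ with multipliers $w^*$. It states that, for small $\mu$ and

$$\|w-w^*\|<\min\{\delta,\delta/\mu\}, \tag{1.3}$$

problem (1.2) has a unique solution near $x^*$, and that the new primal and dual errors are $O(\mu\|w-w^*\|)$. The region (1.3) stays bounded as $\mu\to0$, whereas the corresponding region for the traditional method has radius $\delta/\mu$ [2, proposition 2.4]. Global convergence is left open in [1].

We know of no later analysis of this method, but the theory of the traditional one has advanced. Fernández and Solodov [7] proved local linear convergence under second-order sufficiency alone. Izmailov, Kurennoy and Solodov [13] weakened this to noncriticality for equality constraints. Composite problems are treated by Hang and Sarabi [11], Rockafellar [15], and De Marchi and Mehlitz [5]. The rates in [7, 11, 13] require a starting estimate close to the multiplier set, and none of these works covers an estimate $\lambda(x,w)$ that varies during the minimization. Estrin et al. [6] extend Fletcher's function to bounds in a different way, under nondegeneracy and strict complementarity.

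Throughout, $f$ and $h$ are twice continuously differentiable and $\nabla h$ has full rank, which is needed to define $P$ and its gradient. Let $W^*$ be the set of bound multipliers at $x^*$, let $\pi(w)$ be the projection of $w$ onto $W^*$ defined in (3.1), and let $d=\|w-\pi(w)\|$. We prove the following.

1. Suppose that $\pi(w)$ lies in a compact set of multipliers satisfying second-order sufficiency, that $\mu$ is small, and that $d<\delta\mu^{-1/2}$. Then every minimizer of (1.2) over a small ball around $x^*$ is within $O(\mu d(1+d))$ of $x^*$, and the new multiplier is within $O(\mu d(1+d)^3)$ of $\pi(w)$. No further constraint qualification and no strict complementarity are required.
2. The exponent $1/2$ and the factors $1+d$ and $(1+d)^3$ cannot be improved.
3. If $W^*$ is bounded and all its elements satisfy second-order sufficiency, the iteration over the ball converges whenever $d\le\delta_0/\mu$ initially. In particular, under the assumptions of [1], the traditional order of the convergence region is recovered.
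4. The globalization scheme of Conn, Gould and Toint [4] applies. If the iterates stay in a compact set and their limit points satisfy an extended Mangasarian–Fromovitz condition, then all limit points are Karush–Kuhn–Tucker (KKT) points.

Section 2 recalls the method, and section 3 contains the local analysis. Sharpness is shown in section 4 and global convergence in section 5. Section 6 collects some final remarks. The main result, theorem 3.2, is proved in the appendix.

## 2. The multipliers method

The following assumption is in force throughout.

**A.1** The functions $f$ and $h$ are twice continuously differentiable in $\Omega$, and the $n\times m$ matrix $\nabla h(x)$ has rank $m$ there.

Norms are Euclidean, $B(x;\epsilon)$ is a closed ball, and a star denotes evaluation at $x^*$. Under A.1, the function $\lambda(x,w)$ is continuously differentiable, and

$$\nabla P(x;w,\mu)=\nabla_x\ell(x,\bar\lambda)+\nabla_x\lambda(x,w)\,h(x),\qquad \bar\lambda=\lambda(x,w)+\frac1\mu h(x). \tag{2.1}$$

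A point $x$ is *stationary* for (1.2) if $x\ge0$, $\nabla P(x;w,\mu)\ge0$ and $x^\top\nabla P(x;w,\mu)=0$. The method of [1] is the following.

**ALGORITHM 2.1.**

**Step 0.** Select $w_0\in\mathbb R^n$ and $\mu_0>0$.

**Step 1.** For $k=0,1,2,\dots$

- **1.1** Compute a solution $x_k$ of (1.2) with $(w,\mu)=(w_k,\mu_k)$.
- **1.2** Set $w_{k+1}=\nabla P(x_k;w_k,\mu_k)$.
- **1.3** Select $\mu_{k+1}\in(0,\mu_0]$.

## 3. Local convergence analysis

Let $x^*$ be a KKT point of (1.1). Set $I^*=\{i:x_i^*=0\}$ and $g(\lambda)=\nabla f^*+\nabla h^*\lambda$. The multiplier sets are the polyhedra

$$\Lambda^*=\{\lambda:\ g(\lambda)\ge0,\ g(\lambda)_i=0\text{ for }i\notin I^*\},\qquad W^*=g(\Lambda^*).$$

Note that $\lambda(x^*,g(\lambda))=\lambda$ for all $\lambda$. With $\Pi$ the Euclidean projection onto $\Lambda^*$, define

$$\pi(w)=g\big(\Pi(\lambda(x^*,w))\big),\qquad d(w)=\|w-\pi(w)\|. \tag{3.1}$$

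The map $\pi$ is Lipschitz continuous, with some constant $L_\pi$, and it is the identity on $W^*$. Hence

$$\operatorname{dist}(w,W^*)\le d(w)\le(1+L_\pi)\operatorname{dist}(w,W^*). \tag{3.2}$$

The point $x^*$ is *nondegenerate* if the rows $i\notin I^*$ of $\nabla h^*$ have rank $m$. In that case $W^*=\{w^*\}$ and $d(w)=\|w-w^*\|$. Boundedness of $W^*$ is a weaker property, equivalent to the Mangasarian–Fromovitz condition [10].

The critical cone is

$$\mathcal C=\{p:\ \nabla h^{*\top}p=0,\ \nabla f^{*\top}p=0,\ p_i\ge0\text{ for }i\in I^*\}.$$

A multiplier $\hat w=g(\hat\lambda)\in W^*$ satisfies *second-order sufficiency* if

$$p^\top\nabla^2_{xx}\ell(x^*,\hat\lambda)\,p>0\quad\text{for all }p\in\mathcal C\setminus\{0\}. \tag{3.3}$$

**A.2** The set $S\subset W^*$ is nonempty and compact, and all its elements satisfy (3.3).

The set $S$ may be a single point. We begin with a growth property. Its first part is a standard fact about augmented Lagrangians (compare [7, 11]), which we prove in the uniform version needed later.

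**THEOREM 3.1.** *Let A.1–A.2 hold. There exist $\epsilon_0,\gamma,c>0$ such that*

$$\ell(x,\hat\lambda)+c\|h(x)\|^2\ \ge\ f^*+\gamma\|x-x^*\|^2$$

*whenever $g(\hat\lambda)\in S$, $x\ge0$ and $x\in B(x^*;\epsilon_0)$.*

*Moreover, if $\hat w=g(\hat\lambda)$ is any element of $W^*$ and $x^*$ is a local solution of (1.2) for $w=\hat w$ and some $\mu>0$, then (3.3) holds with $\ge$ in place of $>$.*

*Proof.* If the first claim fails, there are $x_k=x^*+e_k\ge0$ with $0\ne e_k\to0$, and $\lambda_k$ with $g(\lambda_k)\in S$, such that

$$\ell(x_k,\lambda_k)+k\|h(x_k)\|^2<f^*+\|e_k\|^2/k .$$

We may assume that $\lambda_k\to\hat\lambda$ and $e_k/\|e_k\|\to p$. With $H=\nabla_{xx}^2\ell(x^*,\hat\lambda)$, Taylor's theorem gives

$$g(\lambda_k)^\top e_k+k\|h(x_k)\|^2+\tfrac12e_k^\top He_k\le o(\|e_k\|^2).$$

The first term equals $g(\lambda_k)^\top x_k$, so the first two terms are nonnegative. Therefore $p^\top Hp\le0$, and both terms are $O(\|e_k\|^2)$. It follows that $g(\hat\lambda)^\top p=0$ and $\nabla h^{*\top}p=0$. Also $p_i\ge0$ for $i\in I^*$. Thus $p\in\mathcal C$, which contradicts (3.3).

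For the second claim, let $p\in\mathcal C$ and $x=x^*+\tau p$ with $\tau>0$ small. Then $x\ge0$, $h(x)=O(\tau^2)$ and $\lambda(x,\hat w)=\hat\lambda+O(\tau)$. Hence

$$0\le P(x;\hat w,\mu)-f^*=\tfrac12\tau^2p^\top\nabla^2_{xx}\ell(x^*,\hat\lambda)p+o(\tau^2).\qquad\square$$

As in [1], we localize the subproblem:

$$\min\ P(x;w,\mu)\quad\text{s.t.}\quad x\ge0,\ x\in B(x^*;\epsilon). \tag{3.4}$$

By compactness, (3.4) has a global solution whenever $B(x^*;\epsilon)\subset\Omega$. We can now state the main result.

**THEOREM 3.2.** *Let A.1–A.2 hold. For every sufficiently small $\epsilon>0$ there exist $\delta,\bar\mu,\kappa>0$ with the following properties. Define*

$$D_\alpha=\{(w,\mu):\ \pi(w)\in S,\ \ d(w)<\delta\mu^{-\alpha},\ \ 0<\mu<\bar\mu\}.$$

*Let $\tilde x$ be any global solution of (3.4), and write $\tilde w=\nabla P(\tilde x;w,\mu)$ and $d=d(w)$.*

*(i) If $(w,\mu)\in D_{1/2}$, then $\tilde x$ is interior to the ball. Hence it is a local solution of (1.2), with $\tilde w\ge0$ and $\tilde x^\top\tilde w=0$. Moreover,*

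$$\|\tilde x-x^*\|\le\kappa\mu d(1+d), \tag{3.5a}$$

$$\|\tilde w-\pi(w)\|\le\kappa\mu d(1+d)^3, \tag{3.5b}$$

$$\operatorname{dist}(\tilde w,W^*)\le\kappa\mu d(1+d)\big(1+\sqrt\mu\,d^2\big). \tag{3.5c}$$

*(ii) If $W^*$ is bounded, then on the larger region $D_1$,*

$$\operatorname{dist}(\tilde w,W^*)\le\kappa\mu d(1+d). \tag{3.6}$$

*(iii) Suppose that $f$ and $h$ are three times continuously differentiable and that $x^*$ is nondegenerate, with multipliers $w^*=g(\lambda^*)$. Suppose also that $p^\top\nabla^2_{xx}\ell(x^*,\lambda^*)p>0$ for all $p\ne0$ such that $\nabla h^{*\top}p=0$ and $p_i=0$ whenever $w_i^*>0$. Then $\tilde x$ is unique for $(w,\mu)\in D_{1/2}$. If, in addition, $w_i^*>0$ for all $i\in I^*$, then $\tilde x$ and $\tilde w$ are continuously differentiable in $D_{1/2}$.*

Under the assumptions of [1], all three parts apply with $S=\{w^*\}$. Restricting them to bounded $d$ gives the uniqueness, differentiability and error bounds of [1, theorem 3.2].

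That theorem also asserts that $\nabla^2P(x^*;w^*,\bar\mu)$ is positive definite. This has to be read on the critical subspace of (1.2): for $f=x_1-x_1^2$, $h=x_2-1$ and $x^*=(0,1)$, the matrix is $\operatorname{diag}(-2,1/\bar\mu)$. We do not use that assertion.

The second-order assumption at $\pi(w)$ is close to necessary. If $w\in W^*$, then (3.5a) forces $\tilde x=x^*$, and theorem 3.1 yields (3.3) with a weak inequality.

We turn to the iteration. Write $d_k=d(w_k)$.

**COROLLARY 3.3.** *Let A.1–A.2 hold. There exist $\epsilon,\delta_0,\bar\mu_0,\kappa_0>0$, with $\kappa_0\bar\mu_0<1$, such that the following holds for algorithm 2.1 when $\mu_0<\bar\mu_0$ and each $x_k$ is a global solution of (3.4).*

*(i) If $\pi(w_0)\in S$ and $d_0\le\delta_0\mu_0^{-1/4}$, then the ball constraint is never active, and $w_k$ converges to some $w_\infty\in W^*$ with*

$$\|w_\infty-\pi(w_0)\|\le\kappa_0\mu_0d_0(1+d_0)^3 .$$

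*(ii) If $S=W^*$ and $d_0\le\delta_0/\mu_0$, then the ball constraint is inactive for $k\ge\log_2\log_2(1/\mu_0)$, and $w_k$ converges to some $w_\infty\in W^*$.*

*In both cases, for all large $k$,*

$$\|x_k-x^*\|+\|w_{k+1}-w_\infty\|\le\kappa_0\mu_k\|w_k-w_\infty\|. \tag{3.7}$$

*Thus $x_k\to x^*$, and $w_k$ converges Q-linearly, and Q-superlinearly if $\mu_k\to0$.*

*Proof.* We sum the displacements along the multiplier set, as is usual for nonisolated solutions [8]. Condition (3.3) persists under small changes of the multiplier. So $S'=\{y\in W^*:\operatorname{dist}(y,S)\le r\}$ satisfies A.2 for some $r>0$, and we apply theorem 3.2 to $S'$. Let $\pi_k=\pi(w_k)$. Take $\delta_0<\min\{\delta,1\}$ small, and then $\bar\mu_0\le\min\{\bar\mu,\delta_0^4\}$ small.

(i) Suppose that $\pi_k\in S'$ and $d_k\le d_0$. Then $(w_k,\mu_k)\in D_{1/2}$ and $\sqrt{\mu_k}\,d_k^2\le1$. By (3.2), (3.5b) and (3.5c), there is $\kappa'\ge1$, depending only on $\kappa$ and $L_\pi$, such that

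$$d_{k+1}\le\kappa'\mu_kd_k(1+d_k),\qquad\|\pi_{k+1}-\pi_k\|\le\kappa'\mu_kd_k(1+d_k)^3. \tag{3.8}$$

Since $\mu_0(1+d_0)^4\le16\delta_0^4$, for small $\delta_0$ we obtain by induction that $d_{k+1}\le d_k/2$ and

$$\sum_{j\le k}\|\pi_{j+1}-\pi_j\|\le2\kappa'\mu_0d_0(1+d_0)^3\le r .$$

Hence all $\pi_k$ stay in $S'$, and $\pi_k$ and $w_k$ have a common limit $w_\infty$ with the stated bound.

(ii) Here $W^*$ is bounded. By (3.6), the first inequality in (3.8) holds throughout $D_1$. Put $a_k=2\kappa'\mu_0\max\{1,d_k\}$, so that $d_{k+1}\le a_kd_k$ and $a_0\le2\kappa'\delta_0\le1/2$. By induction, the iterates stay in $D_1$ and $d_{k+1}\le d_k/2$. As long as $d_{k+1}\ge1$, we have $a_{k+1}\le a_k^2$.

Consequently, $d_k\ge1$ implies $2\mu_0\le a_k\le2^{-2^k}$. So $d_k<1$ for $k\ge\log_2\log_2(1/\mu_0)$, and from then on the argument of (i) applies.

Finally, once $d_k\le1$, (3.8) gives

$$\|w_{k+1}-w_\infty\|\le(1+16\kappa'\mu_0)\,d_{k+1}\le2d_{k+1}\le4\kappa'\mu_kd_k .$$

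Together with (3.5a) and (3.2), this proves (3.7). □

## 4. Sharpness of the estimates

The origin of the exponent $1/2$ can be seen by completing the square:

$$P=f+\frac1{2\mu}\|h+\mu\lambda(x,w)\|^2-\frac\mu2\|\lambda(x,w)\|^2 .$$

In the traditional method the last term is constant. Here its gradient can be of order $\mu\|w\|^2$. The next result shows that this effect occurs whenever the constraints are curved along the active face, even for nonnegative $w$.

**THEOREM 4.1.** *Let A.1 hold, and let $x^*$ be a nondegenerate KKT point with multipliers $w^*$. Suppose that some $p$ satisfies*

$$\nabla h^{*\top}p=0,\qquad p_i=0\ \ (i\in I^*),\qquad p^\top\nabla^2h_j(x^*)p\ne0\ \text{ for some }j .$$

*Then there exist a unit vector $u\ge0$ and $\epsilon_1,\delta_1,s_1,c_1>0$ with the following property. For $w=w^*+su$ and $s_1\le s\le\delta_1/\mu$, every stationary point $x$ of (1.2) in $B(x^*;\epsilon_1)$ satisfies*

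$$\|x-x^*\|\ge c_1\mu s^2 .$$

*Proof.* Let $M=\nabla h(x^*)^\dagger$, and let $M'$ be the derivative of $\nabla h(x)^\dagger$ at $x^*$ along $p$. Then $Mp=0$ and

$$M'p=(\nabla h^{*\top}\nabla h^*)^{-1}\big(p^\top\nabla^2h_j(x^*)p\big)_{j=1}^m\ne0 .$$

The symmetric matrix $Q=\frac12(M^\top M'+M'^\top M)$ satisfies $Qp=\frac12M^\top M'p\ne0$. A nonzero quadratic form cannot vanish on the nonnegative orthant, so there is a unit vector $u\ge0$ with $\chi=u^\top Qu\ne0$. With $a(x)=\nabla h(x)^\dagger u$, this reads $p^\top\nabla a(x^*)a(x^*)=\chi$.

Below, $C$ denotes constants independent of $x$, $s$ and $\mu$. Let $b(x)=\lambda(x,w)$. Then $b=sa+O(1)$ and $\nabla b=s\nabla a+O(1)$, uniformly near $x^*$. At a stationary point near $x^*$, (2.1) gives

$$\big[\nabla f+\nabla h\,\bar\lambda+\mu\nabla b\,(\bar\lambda-b)\big]_i=0,\qquad i\notin I^*. \tag{4.1}$$

By nondegeneracy, $\|\bar\lambda\|\le C(1+\mu s\|\bar\lambda\|+\mu s^2)$. For small $\delta_1$ we obtain $\|\bar\lambda\|\le C(1+\mu s^2)$.

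Multiply (4.1) by $p_i$ and sum over $i\notin I^*$. Since $\nabla h^{*\top}p=0$ and $\nabla f^{*\top}p=w^{*\top}p=0$, we get

$$\mu s^2\,\big|p^\top\nabla a(x)a(x)+O(1/s+\mu s)\big|\le C\|x-x^*\|(1+\mu s^2).$$

For $\epsilon_1$, $\delta_1$ and $1/s_1$ small, the left side is at least $|\chi|\mu s^2/2$, and $C\epsilon_1\le|\chi|/4$. Hence $|\chi|\mu s^2/4\le C\|x-x^*\|$. □

For such a problem, (1.2) has no stationary point in $B(x^*;\epsilon_1)$ when $\mu$ is small and $s=2(\epsilon_1/c_1)^{1/2}\mu^{-1/2}$. So, for $\epsilon\le\epsilon_1$, theorem 3.2(i) is false on $D_\alpha$ for every $\alpha>1/2$, whatever $\delta$ and $\bar\mu$ are.

If (3.3) also holds, the primal error has exact order $\mu d^2$ in the range $1\ll d\ll\mu^{-1/2}$. The factor $1+d$ in (3.5a) is therefore necessary, and the linear bound of [1] does not extend uniformly to that range.

The third power in (3.5b) is necessary as well.

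**EXAMPLE 4.2.** Write $y=x_3-1$ and consider

$$\min\ y^2\quad\text{s.t.}\quad x_1+y^2=0,\quad x_2-1+y^2=0,\quad x\ge0 .$$

Here $x^*=(0,1,1)$ and $W^*=\{(\theta,0,0):\theta\ge0\}$, and every multiplier satisfies (3.3). For $w=(1,s,s)$ with $s>0$, we have $\pi(w)=(1,0,0)$, $d=\sqrt2\,s$, and

$$\lambda(x,w)=\big(1+\phi(y),\ s+\phi(y)\big),\qquad\phi(y)=\frac{2sy-4(s+2)y^2}{1+8y^2}.$$

Let $s\to\infty$ with $\mu s^4\to0$, and evaluate everything at $\tilde x$. Theorem 3.2(i), with $S=\{(1,0,0)\}$, gives $y=O(\mu s^2)$ and $\tilde w_1\to1$. Eventually $\tilde x_1=0$ and $\tilde w_2=\tilde w_3=0$, so (2.1) becomes

$$\tilde w_1=1+\phi+\frac{y^2}\mu,\qquad h_2=-\mu(s+\phi),\qquad 2y(1+\tilde w_1)+\phi'(y)\,(y^2+h_2)=0 .$$

We have $\phi=O(\mu s^3)$, $\phi'\sim2s$ and $y^2=o(\mu s)$. The last equation gives $y\sim\mu s^2/2$, and the first then gives

$$\|\tilde w-\pi(w)\|\sim\mu s^4/4=\mu d^4/16 .$$

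## 5. Global convergence

The obstacle identified in [1, section 4] is the last term of (2.1), which has no counterpart in [4]. It has size $O((1+\|w\|)\|h\|)$, and we show that the feasibility test of [4] already controls it. The following scheme is modelled on [4], and the minimum of two vectors is taken componentwise.

**ALGORITHM 5.1.**

**Step 0.** Select $w_0$, numbers $\mu_0,\tau\in(0,1)$, and positive exponents $\alpha_\eta,\beta_\eta,\alpha_\omega,\beta_\omega$. Set $\eta_0=\mu_0^{\alpha_\eta}$ and $\omega_0=\mu_0^{\alpha_\omega}$.

**Step 1.** For $k=0,1,2,\dots$

- **1.1** Find $x_k\ge0$ such that $\bar w_k=\nabla P(x_k;w_k,\mu_k)$ satisfies $\|\min\{x_k,\bar w_k\}\|\le\omega_k$.
- **1.2** If $\|h(x_k)\|\le\eta_k$, set $w_{k+1}=\bar w_k$, $\mu_{k+1}=\mu_k$, $\eta_{k+1}=\eta_k\mu_k^{\beta_\eta}$ and $\omega_{k+1}=\omega_k\mu_k^{\beta_\omega}$.
- **1.3** Otherwise, set $w_{k+1}=w_k$, $\mu_{k+1}=\tau\mu_k$, $\eta_{k+1}=\mu_{k+1}^{\alpha_\eta}$ and $\omega_{k+1}=\mu_{k+1}^{\alpha_\omega}$.

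**A.3** The algorithm generates an infinite sequence $\{x_k\}$ in a compact subset of $\Omega$. At each limit point $\bar x$, the only $\lambda$ with $\nabla h(\bar x)\lambda\ge0$ and $\bar x^\top\nabla h(\bar x)\lambda=0$ is $\lambda=0$.

This is the Mangasarian–Fromovitz condition, extended to limit points that are not known to be feasible. It holds if the rows of $\nabla h(\bar x)$ with $\bar x_i>0$ have rank $m$, which is the kind of assumption made in [4].

**THEOREM 5.2.** *Let A.1 and A.3 hold, and set $\bar\lambda_k=\lambda(x_k,w_k)+h(x_k)/\mu_k$. Then $\{w_k\}$, $\{\bar w_k\}$ and $\{\bar\lambda_k\}$ are bounded. Every limit point of $\{(x_k,\bar\lambda_k,\bar w_k)\}$ satisfies the KKT conditions of (1.1).*

*Proof.* Both $\eta_k$ and $\omega_k$ tend to zero. If step 1.3 occurs finitely often, they eventually decrease geometrically. Otherwise $\mu_k\to0$, while $\eta_k\le\mu_k^{\alpha_\eta}$ and $\omega_k\le\mu_k^{\alpha_\omega}$.

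By (2.1) and compactness, with constants $C$ independent of $k$,

$$\bar w_k=\nabla_x\ell(x_k,\bar\lambda_k)+r_k,\qquad\|r_k\|\le C(1+\|w_k\|)\|h(x_k)\| .$$

We claim that

$$\|\bar\lambda_k\|+\|\bar w_k\|\le C(1+\|r_k\|). \tag{5.1}$$

Otherwise, along a subsequence, $\|\bar\lambda_k\|/(1+\|r_k\|)\to\infty$, $x_k\to\bar x$ and $\bar\lambda_k/\|\bar\lambda_k\|\to\lambda\ne0$. Then $\bar w_k/\|\bar\lambda_k\|\to\nabla h(\bar x)\lambda$. By step 1.1, $(\bar w_k)_i\ge-\omega_k$ for all $i$, and eventually $|(\bar w_k)_i|\le\omega_k$ whenever $\bar x_i>0$. The vector $\lambda$ thus contradicts A.3.

In step 1.2, (5.1) gives $\|w_{k+1}\|\le C+C\eta_k(1+\|w_k\|)$, and $C\eta_k\le1/2$ for large $k$. Step 1.3 leaves $w_k$ unchanged. So $\|w_{k+1}\|\le\max\{\|w_k\|,2C+1\}$ for large $k$, and $\{w_k\}$ is bounded. Then $\{r_k\}$ is bounded, and by (5.1) so are $\{\bar\lambda_k\}$ and $\{\bar w_k\}$.

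If $\mu_k\to0$, then $h(x_k)=\mu_k(\bar\lambda_k-\lambda(x_k,w_k))\to0$. If not, then eventually $\|h(x_k)\|\le\eta_k\to0$. In both cases $r_k\to0$. Since also $\min\{x_k,\bar w_k\}\to0$, the KKT conditions hold in the limit. □

## 6. Conclusions and future research

The bounded region (1.3) is not intrinsic to the method. Under A.1–A.2, the subproblem has a solution near $x^*$ for multiplier errors up to the order $\mu^{-1/2}$, and curvature of the constraints rules out a larger order. When $S=W^*$, the multipliers still contract up to the order $\mu^{-1}$. In that outer range the ball constraint in (3.4) may be active, and $\tilde w$ need not be nonnegative.

Our local results assume exactly solved subproblems, as in [1]. An inexact version in the spirit of [7] remains to be developed. We also do not know whether the radius $\mu_0^{-1/4}$ in corollary 3.3(i) is needed for convergence, or only for keeping the limit close to $\pi(w_0)$.

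## Appendix

This appendix contains the proof of theorem 3.2. In place of the implicit function argument of [1], we compare upper and lower estimates of the optimal value of (3.4), a technique from perturbation analysis [3].

We use Hoffman's bound [12]: the distance from a point to the solution set of a consistent linear system is at most a constant times its residual, and the constant depends only on the coefficient matrix.

We also need the normal cone to the polyhedron $\Lambda^*$ at $\lambda\in\Lambda^*$. It equals $\{-\nabla h^{*\top}p:\ p\in K(\lambda)\}$, where

$$K(\lambda)=\{p:\ p_i\ge0\text{ for }i\in I^*,\ \ p_i=0\text{ whenever }g(\lambda)_i>0\}. \tag{6.1}$$

Only finitely many different cones $K(\lambda)$ occur.

*Proof of theorem 3.2.*

**A. Notation and a decomposition of the penalty function.** Reduce $\epsilon_0$ from theorem 3.1 so that $\epsilon_0\le1$, $B(x^*;\epsilon_0)\subset\Omega$, and $\epsilon_0<x_i^*$ for $i\notin I^*$. The letter $C$ denotes constants that depend only on $f$, $h$, $x^*$, $S$ and $\epsilon_0$.

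We first fix $\epsilon\le\epsilon_0$, small enough for step E. We then take $\delta\le1$ small enough for the finitely many requirements below, and set $\bar\mu=\delta^2$. The constant $\kappa$ is chosen last.

Given $w$ with $\hat w=\pi(w)\in S$, put

$$b(x)=\lambda(x,w),\qquad\hat\lambda=\Pi(b(x^*)),\qquad v=b(x^*)-\hat\lambda,\qquad t=\|v\|,$$

$$\beta=1+\max_{B(x^*;\epsilon_0)}\|\nabla b\|,\qquad\rho=\mu t\beta,\qquad e=\tilde x-x^*,\qquad\tilde h=h(\tilde x).$$

Since $b(x)=\lambda(x,\hat w)+\nabla h(x)^\dagger(w-\hat w)$ and $\lambda(x^*,\hat w)=\hat\lambda$, we have

$$t\le Cd,\qquad\beta\le C(1+d),\qquad\rho\le C\mu d(1+d). \tag{6.2}$$

Writing $P(x)$ for $P(x;w,\mu)$, we have the identity

$$P(x)=\ell(x,\hat\lambda)+(b(x)-b(x^*))^\top h(x)+v^\top h(x)+\frac1{2\mu}\|h(x)\|^2. \tag{6.3}$$

The last two terms add up to $\frac1{2\mu}\|h(x)+\mu v\|^2-\frac\mu2t^2$.

In steps B–D we assume that $(w,\mu)\in D_{1/2}$. Then

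$$\mu(t^2+\beta^2)\le C\delta^2,\qquad\mu t\le\rho\le C\delta^2. \tag{6.4}$$

**B. The primal bound.** We have

$$\big|(b(\tilde x)-b(x^*))^\top\tilde h\big|\le\beta\|e\|\|\tilde h\|\le\frac\gamma2\|e\|^2+\frac{\beta^2}{2\gamma}\|\tilde h\|^2 .$$

With $c_2=c+1/(2\gamma)$, theorem 3.1 and (6.3) therefore give

$$P(\tilde x)-f^*\ge\frac\gamma2\|e\|^2-c_2\beta^2\|\tilde h\|^2+v^\top\tilde h+\frac1{2\mu}\|\tilde h\|^2. \tag{6.5}$$

The left side is nonpositive because $P(x^*)=f^*$. By (6.4), $c_2\beta^2\le1/(4\mu)$ for small $\delta$. Hence

$$\|\tilde h\|\le4\mu t. \tag{6.6}$$

Substituting into (6.5), we obtain the lower estimate

$$P(\tilde x)-f^*+\frac\mu2t^2\ge\frac\gamma2\|e\|^2+\frac1{2\mu}\|\tilde h+\mu v\|^2-16c_2\rho^2. \tag{6.7}$$

For the upper estimate, note that $v$ is normal to $\Lambda^*$ at $\hat\lambda$. By (6.1) and Hoffman's bound, there is $p\in K(\hat\lambda)$ with $\nabla h^{*\top}p=-v$ and $\|p\|\le Ct$. This is what replaces a constraint qualification.

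By (6.4), the point $x'=x^*+\mu p$ is feasible for (3.4) when $\delta$ is small. Since $\hat w^\top p=0$, Taylor's theorem yields

$$\ell(x',\hat\lambda)-f^*\le C\mu^2t^2,\qquad\|h(x')+\mu v\|\le C\mu^2t^2,\qquad\|h(x')\|\le C\mu t .$$

From (6.3) and (6.4),

$$P(x')-f^*+\frac\mu2t^2\le C\big(\mu^2t^2+\beta\mu^2t^2+\mu^3t^4\big)\le C\rho^2 .$$

As $P(\tilde x)\le P(x')$, comparison with (6.7) shows that

$$\|e\|\le C\rho,\qquad\|\tilde h+\mu v\|\le C\sqrt\mu\,\rho. \tag{6.8}$$

This proves (3.5a). Also $\|e\|\le C\delta^2<\epsilon$ for small $\delta$, so $\tilde x$ is a local solution of (1.2), and hence a stationary point.

**C. The distance to the multiplier set.** Let

$$\tilde\lambda=b(\tilde x)+\tilde h/\mu,\qquad z=\tilde\lambda-\hat\lambda,\qquad\sigma=\rho/\sqrt\mu .$$

Then $z=b(\tilde x)-b(x^*)+(\tilde h+\mu v)/\mu$. By (6.8) and (6.4),

$$\|z\|\le C\beta\rho+C\sigma\le C\sigma. \tag{6.9}$$

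From (2.1), (6.6) and (6.8),

$$\|\tilde w-g(\tilde\lambda)\|\le C\|e\|(1+\|\tilde\lambda\|)+\beta\|\tilde h\|\le C\rho(1+\|z\|). \tag{6.10}$$

For $J\subset I^*$, define

$$W_J=\{y\ge0:\ y_i=0\text{ for }i\notin J\},\qquad\Lambda_J=\{\lambda:\ g(\lambda)\in W_J\}\subset\Lambda^* .$$

Stationarity gives $\tilde w\in W_{I^*}$, and $\Lambda_{I^*}=\Lambda^*$ is nonempty. Hoffman's bound and (6.10) imply

$$\operatorname{dist}(\tilde\lambda,\Lambda^*)+\operatorname{dist}(\tilde w,W^*)\le C\rho(1+\|z\|). \tag{6.11}$$

Since $\sigma\le C\sqrt\mu\,d(1+d)\le C(1+\sqrt\mu\,d^2)$, (6.9) and (6.11) prove (3.5c).

If $W^*$ is bounded, then so is $\Lambda^*$, and

$$\|z\|\le C+\operatorname{dist}(\tilde\lambda,\Lambda^*)\le C+C\rho(1+\|z\|).$$

For small $\delta$, this gives $\|z\|\le C$. Then (6.11) proves (3.6) on $D_{1/2}$.

**D. The distance to the projection.** We claim that

$$\|z\|\le C\rho\beta(1+t). \tag{6.12}$$

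If $\sigma\ge1$, then (6.9) gives $\|z\|\le C\sigma^2=C\rho\beta t$.

Suppose now that $\sigma<1$, so that $\|z\|\le C$. Let $J=\{i:\tilde x_i=0\}\subset I^*$. Then $\tilde w\in W_J$, and by (6.10),

$$\operatorname{dist}(g(\tilde\lambda),W_J)\le C\rho\le C\delta^2 .$$

If $\Lambda_J$ were empty, the polyhedra $g(\mathbb R^m)$ and $W_J$ would be disjoint, and therefore at a positive distance from each other. There are finitely many sets $J$, so this is impossible for small $\delta$. Hoffman's bound now provides $\lambda'\in\Lambda_J$ with $\|\lambda'-\tilde\lambda\|\le C\rho$.

For $i\in I^*$ we have $e_i=\tilde x_i\ge0$. If $g(\lambda')_i>0$, then $i\in J$ and $e_i=0$. Thus $e\in K(\lambda')$, and (6.1) shows that

$$\lambda'=\Pi\big(\lambda'-\nabla h^{*\top}e/\mu\big).$$

Since $\hat\lambda=\Pi(b(x^*))$ and $\Pi$ is nonexpansive,

$$\begin{aligned}\|\lambda'-\hat\lambda\|&\le\|\lambda'-\nabla h^{*\top}e/\mu-b(x^*)\|\\&\le\|\lambda'-\tilde\lambda\|+\|b(\tilde x)-b(x^*)\|+\|\tilde h-\nabla h^{*\top}e\|/\mu\\&\le C\big(\rho+\beta\rho+\rho^2/\mu\big).\end{aligned}$$

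As $\rho^2/\mu=\rho\beta t$, the claim follows.

By (6.10) and (6.4), $\|\tilde w-\hat w\|\le C(\rho+\|z\|)$. Hence (6.12) and (6.2) prove (3.5b), which completes part (i).

**E. The region beyond the exponent 1/2.** Let $W^*$ be bounded. To finish part (ii), it remains to consider

$$\delta\mu^{-1/2}\le d<\delta/\mu .$$

Here $d\ge1$, because $\mu<\delta^2$. From (6.3), theorem 3.1 and $P(\tilde x)\le f^*$,

$$\Big(\frac1{2\mu}-c\Big)\|\tilde h\|^2\le(\beta+t)\|\tilde h\| .$$

For small $\delta$, it follows that $\|\tilde h\|\le C\mu d\le C\delta$. The vector $r=\nabla b(\tilde x)\tilde h$ then satisfies $\|r\|\le C\mu d^2$.

The feasible set of (3.4) is convex and has a Slater point. Therefore

$$\tilde w=y-\nu e,\qquad y\ge0,\quad y^\top\tilde x=0,\quad\nu\ge0,$$

with $\nu=0$ unless $\|e\|=\epsilon$.

Since $W^*$ is bounded, no nonzero element of $W_{I^*}$ lies in the range of $\nabla h^*$. By Motzkin's theorem of the alternative, there is a fixed vector $p$ with $\nabla h^{*\top}p=0$ and $p_i\ge1$ for $i\in I^*$. Put $\theta=1/(4+4\|p\|)$, and let $q$ be the orthogonal projection of $\theta\epsilon p-e$ onto the null space of $\nabla h(\tilde x)^\top$.

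We have $\|\nabla h(\tilde x)^\top p\|\le C\epsilon$ and $\|\nabla h(\tilde x)^\top e-\tilde h\|\le C\epsilon^2$. Hence

$$\|q-(\theta\epsilon p-e)\|\le C(\epsilon^2+\delta)\le\theta\epsilon/2,$$

provided that first $\epsilon$ and then $\delta$ are small. This has three consequences:

- $\|q\|\le2\epsilon$.
- If $y_i>0$, then $i\in I^*$ and $e_i=0$, so $q_i\ge\theta\epsilon/2$.
- If $\nu>0$, then $-e^\top q\ge\epsilon^2(1-\frac14-\frac18)\ge\epsilon^2/2$.

Multiplying (2.1) by $q^\top$ removes the term in $\nabla h(\tilde x)$, and we obtain

$$\frac{\theta\epsilon}2\sum_iy_i+\frac{\nu\epsilon^2}2\le q^\top\tilde w=q^\top(\nabla f(\tilde x)+r)\le C\epsilon(1+\mu d^2).$$

So $\|\tilde w\|\le\|y\|+\nu\epsilon\le C(1+\mu d^2)$. Since $\mu d^2\ge\delta^2$, we conclude that

$$\operatorname{dist}(\tilde w,W^*)\le C(1+\delta^{-2})\,\mu d^2,$$

which is (3.6).

**F. Uniqueness and differentiability.** Under the assumptions of (iii), Robinson's theorem [14, theorems 2.1 and 4.1] gives the following. For all small $r=(r_1,r_2)$, the system

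$$\nabla_x\ell(x,\lambda)+r_1=y,\qquad h(x)=r_2,\qquad x\ge0,\quad y\ge0,\quad x^\top y=0 \tag{6.13}$$

has exactly one solution $(x,\lambda,y)$ in a fixed neighborhood of $(x^*,\lambda^*,w^*)$. This solution is Lipschitz continuous in $r$, with some constant $L$.

Let $(w,\mu)\in D_{1/2}$. As the multipliers are unique, steps B and C show that every triple $(\tilde x,\tilde\lambda,\tilde w)$ is within $C\delta^2$ of $(x^*,\lambda^*,w^*)$. By (2.1), it solves (6.13) with $r=E(\tilde x,\tilde\lambda)$, where

$$E=(E_1,E_2),\qquad E_2(x,\lambda)=\mu(\lambda-b(x)),\qquad E_1(x,\lambda)=\nabla b(x)\,E_2(x,\lambda).$$

The function $b$ and its first two derivatives are bounded by $C(1+d)$ on $B(x^*;\epsilon_0)$. Hence $E$ and its Jacobian are bounded by $C\mu(1+d)^2\le C\delta^2$ on $B(x^*;\epsilon_0)\times B(\lambda^*;1)$.

The distance between two such pairs $(\tilde x,\tilde\lambda)$ is therefore at most $LC\delta^2$ times itself. For small $\delta$ the pairs coincide, so $\tilde x$ is unique.

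Finally, assume that $w^*_i>0$ for $i\in I^*$. For small $\delta$ we then have $\tilde w_i>0$ for $i\in I^*$. So $(\tilde x,\tilde\lambda)$ solves the square system

$$x_i=0\ \ (i\in I^*),\qquad(\nabla_x\ell+E_1)_i=0\ \ (i\notin I^*),\qquad h-E_2=0 .$$

With $E$ omitted, its Jacobian at $(x^*,\lambda^*)$ is nonsingular, by nondegeneracy and second-order sufficiency. For small $\delta$, the full Jacobian is uniformly close to this matrix on a small fixed ball around $(x^*,\lambda^*)$ that contains $(\tilde x,\tilde\lambda)$ in its interior. It is thus nonsingular there, and the system has only one solution in that ball.

The system is continuously differentiable in $(x,\lambda,w,\mu)$. By the implicit function theorem, $(\tilde x,\tilde\lambda)$ is continuously differentiable in $D_{1/2}$, and by (2.1) so is $\tilde w$. □

Steps B–D also apply to the traditional method. There $b$ is a constant vector $\lambda$, $\beta=1$, $t=\operatorname{dist}(\lambda,\Lambda^*)$, and the rank of $\nabla h$ plays no role. If $\Pi(\lambda)$ lies in a compact set of multipliers satisfying (3.3), $\mu$ is small and $t<\delta\mu^{-1/2}$, then (6.8), (6.9), (6.11) and (6.12) give

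$$\|\tilde x-x^*\|+\operatorname{dist}(\tilde\lambda,\Lambda^*)\le C\mu t,\qquad\|\tilde\lambda-\Pi(\lambda)\|\le C\mu t(1+t).$$

For subproblems solved exactly over the ball, this carries the linear estimate of [7] to a region that grows as $\mu\to0$.
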